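\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ATLsc}{\ensuremath{\mathsf{ATL}_{sc}}}
\newcommand{\ATLscs}{\ensuremath{\mathsf{ATL}^*_{sc}}}
\newcommand{\LL}{\ensuremath{\mathsf L}}
\newcommand{\Agt}{\mathsf{Agt}}
\newcommand{\Mov}{\mathsf{Mov}}
\newcommand{\Next}{\mathsf{Next}}
\newcommand{\X}{\mathbf X}
\newcommand{\Until}{\mathbin{\mathbf U}}
\newcommand{\dia}[1]{\langle\!\cdot #1\cdot\!\rangle}
\newcommand{\rel}[1]{(\!|#1|\!)}
\newcommand{\FF}{\mathfrak F}
\newcommand{\sort}{\mathsf{sort}}
\newcommand{\type}{\mathsf{type}}
\newcommand{\one}{\mathsf{one}}
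\newcommand{\Type}{\mathsf{Type}}
\newcommand{\One}{\mathsf{One}}
\newcommand{\Low}{\mathsf{Low}}
\newcommand{\Free}{\mathsf{Free}}
\newcommand{\Name}{\mathsf{Name}}
\newcommand{\Dom}{\mathsf{Dom}}
\newcommand{\Tile}{\mathsf{Tile}}
\newcommand{\same}{\mathsf{eq}}
\newcommand{\diff}{\mathsf{neq}}

\title{Satisfiability of ATL with strategy contexts\\ beyond turn-based games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Satisfiability of ATL with strategy contexts (\ATLsc) is undecidable.
Laroussinie and Markey showed that it becomes decidable on turn-based
games, and on games with a bounded number of moves.

We prove that it is also decidable on two-agent concurrent games with
no bound on the moves of either agent, provided that the moves of one
of them can be read off the next state. Without this proviso, two
agents are enough for undecidability. More generally, for any fixed set
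of agents, we determine whether satisfiability is decidable on every
class of games whose states must fit one of finitely many
\emph{formats}. A format may bound, for each agent, the number of its
moves and the size of the groups of moves that the next state does not
separate. The classification is the same for finite satisfiability.
\end{abstract}

\section{Introduction}

Alternating-time temporal logic (ATL) expresses what the agents of a
system can achieve, alone or in coalitions~\cite{AHK02}. Each of its
quantifiers discards the strategies chosen so far, which makes it too
weak for properties such as the existence of equilibria. ATL with
strategy contexts (\ATLsc)~\cite{BDLM09} and Strategy
Logic~\cite{CHP10,MMPV17} lift this limitation.

Satisfiability is undecidable for both logics~\cite{TW12,MMPV17}, and
for Strategy Logic it is as hard as second-order
arithmetic~\cite{Psh26}. Decidability can be recovered by restricting
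the syntax~\cite{MMPV17,ABM19}, or by keeping the whole logic and
restricting the games. In the second direction, the best results we
know of are those of Laroussinie and Markey~\cite{LM13,LM15}:
satisfiability is decidable on turn-based games, and on games over a
given finite set of moves. Neither result allows simultaneous choices
from unbounded sets. The case of two agents is not settled by the lower
bound of Troquard and Walther~\cite{TW12} either, since their reduction
is from the modal logic $S5^n$, which is undecidable only for $n\ge3$.

In this paper we extend decidability to such games and locate the point
where it fails. Call the moves of an agent \emph{public} if the current
and next states determine them. We prove the following for \ATLsc.
\begin{itemize}
\item With two agents and no bound on their moves, satisfiability is
  decidable if the moves of one agent are public. It is undecidable on
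  the class of all two-agent games.
\item With any number of agents, it is decidable if in each state one
  agent has arbitrarily many public moves and the others have a bounded
  number of moves.
\item With three agents, it is undecidable if two agents may have
  arbitrarily many moves in the same state, even when all moves are
  public. It is also undecidable if one agent may have arbitrarily many
  non-public moves in a state where another agent has two.
\end{itemize}
These statements and the two decidability results of~\cite{LM13} for
\ATLsc{} are instances of one dichotomy, Theorem~\ref{thm-main}. It
holds for both general and finite satisfiability.

The method of~\cite{LM13} writes the game and the strategies on a single
tree. We adapt it in Section~\ref{sec-mso} to obtain the second item. It
always produces finite models, so it cannot give the first item, where a
formula may require infinitely many moves (Remark~\ref{rem-inf}). For
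two agents we use two trees, one per agent. We show that a formula splits
into one monadic second-order (MSO) property of each tree, together with
constraints that link the trees within a single round. These constraints
are then solved in two-variable logic with counting
(Section~\ref{sec-two}). Section~\ref{sec-undec} gives the matching
undecidability results, and Section~\ref{sec-sl} treats a version of
Strategy Logic in which each variable belongs to one agent.

\section{Definitions}

\subsection{ATL with strategy contexts}

We fix a non-empty finite set $\Agt$ of agents.

\begin{definition}[\cite{AHK02}]
A \emph{concurrent game structure}, or \emph{game}, consists of a
countable set $Q$ of states labelled with atomic propositions, a
non-empty countable set $\Mov(q,a)$ of moves for each state $q$ and
agent $a$, and a table $\delta_q\colon\prod_{a}\Mov(q,a)\to Q$ for each
state $q$. It is \emph{finite} if $Q$ and all sets of moves are finite.
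\end{definition}

The values of $\delta_q$ are the \emph{successors} of $q$, and
$\Next(q,a,m)$ is the set of those that can be reached when $a$
plays~$m$. A \emph{history} is a non-empty finite sequence of states,
each a successor of the previous one. A \emph{strategy} of $a$ maps each
history to a move of $a$ in its last state. A \emph{context} $F$ gives
strategies to some agents, and it is \emph{complete} if it gives one to
every agent. The \emph{outcomes} of $F$ after a history $\rho$ are the
infinite paths extending $\rho$ in which, from the end of $\rho$ on, the
agents in the domain of $F$ follow their strategies.

The state and path formulas of \ATLscs{} are given by
\[
\varphi::=p\mid\neg\varphi\mid\varphi\vee\varphi\mid\rel A\varphi\mid\dia A\psi,
\qquad
\psi::=\varphi\mid\neg\psi\mid\psi\vee\psi\mid\X\psi\mid\psi\Until\psi,
\]
where $A\subseteq\Agt$. As in~\cite{LM13}, formulas are evaluated at a
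position $i$ of a path $\pi$ under a context $F$. Boolean and temporal
operators have their usual meaning and leave $F$ unchanged. The operator
$\rel A$ removes the strategies of $A$ from $F$. The formula $\dia A\psi$
holds if the agents of $A$ have strategies such that, writing $F'$ for
$F$ updated with them, $\psi$ holds under $F'$ at position $i$ of every
outcome of $F'$ after $\pi_{\le i}$. The fragment \ATLsc{} only allows
the path formulas $\X\varphi$, $\varphi\Until\varphi'$ and their
negations. A state formula is \emph{satisfiable} in a class of games if
it holds, under the empty context, at some state of a game of the class.

\subsection{Formats}

The \emph{blocks} of agent $a$ in state $q$ are the classes of the least
equivalence on $\Mov(q,a)$ that relates $m$ and $m'$ whenever
$\Next(q,a,m)\cap\Next(q,a,m')\ne\emptyset$. The next state thus reveals
the block in which $a$ played. Moves are public exactly when the blocks
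are singletons.

\begin{definition}
A \emph{format} gives each agent $a$ two bounds
$n_a,h_a\in\mathbb N\cup\{\infty\}$ with $1\le h_a\le n_a$. A state
\emph{fits} the format if each agent $a$ has at most $n_a$ moves there,
in blocks of size at most $h_a$. The bound $\infty$ imposes no
restriction. Given a non-empty finite set $\FF$ of formats, an
\emph{$\FF$-game} is a game in which every state fits some format
of~$\FF$. An agent $a$ is \emph{active} if $n_a\ge2$ in some format
of~$\FF$.
\end{definition}

\begin{theorem}\label{thm-main}
Let $\FF$ be a non-empty finite set of formats. Satisfiability of
\ATLscs{} in $\FF$-games, and in finite $\FF$-games, is decidable if one
of the following conditions holds.
\begin{itemize}
\item[(A)] In each format, at most one agent $a$ has $n_a=\infty$, and if
  this agent has $h_a=\infty$, then $n_b=1$ for all $b\neq a$.
\item[(B)] At most two agents are active, and in each format at most one
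  agent $a$ has $h_a=\infty$.
\end{itemize}
If neither holds, both problems are undecidable, already for \ATLsc.
\end{theorem}

Turn-based games are described by one format for each agent $a$, with
$n_a=h_a=\infty$ and $n_b=1$ for $b\ne a$. Games with at most $k$ moves
are described by the format where all bounds equal~$k$. The two classes
of~\cite{LM13} therefore fall under~(A).

The theorem also covers strategies that see past moves. Suppose that
histories list, besides the states, the moves played by the agents of a
set $O$. Storing the last moves of these agents in the state gives an
equivalent game, in the usual semantics, where their moves are public.
Conversely, listing public moves in histories changes nothing. So this
variant of satisfiability is given by the format with all $n_a=\infty$,
with $h_a=1$ for $a\in O$, and with $h_a=\infty$ for $a\notin O$.

\begin{corollary}
Let $|\Agt|\ge2$, and let strategies see the past states and the past
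moves of the agents of $O\subseteq\Agt$. Satisfiability of \ATLsc{} over
all games is decidable if, and only if, $|\Agt|=2$ and $O\ne\emptyset$.
\end{corollary}

\subsection{Automata and logics}

Our trees are countable, unordered, without leaves, and labelled over a
finite alphabet. MSO formulas use the labels and the child relation. A
\emph{counting constraint} on a family of objects with finitely many
colours is a Boolean combination of statements ``at least $k$ objects
have colour~$c$''. The numbers $k$ are its \emph{thresholds}.

An \emph{automaton} has a finite set of states, an initial state, a
priority for each state, and a counting constraint $\Delta(s,l)$ for each
state $s$ and letter $l$, the colours being states. A \emph{run} assigns
a state to each vertex of a tree. The root gets the initial state, and
the children of a vertex with state $s$ and letter $l$ satisfy
$\Delta(s,l)$. A sequence of priorities is \emph{good} if the largest one
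that occurs infinitely often is even. A run is \emph{accepting} if all
its branches are good. We use the following known results.

\begin{itemize}
\item[(F1)] From an MSO sentence one can compute an automaton accepting
  exactly the trees that satisfy it~\cite{JW96,Wal02}. Satisfiability of
  MSO over trees is decidable, and a satisfiable sentence holds in the
  unfolding of a finite graph (see also~\cite{LM14}).
\item[(F2)] Parity games with finitely many priorities are positionally
  determined on arbitrary graphs~\cite{Zie98}. In a game on a finite
  graph with an $\omega$-regular objective, the winner is computable and
  has a finite-memory winning strategy~\cite{BL69}.
\item[(F3)] Satisfiability and finite satisfiability are decidable for
  $C^2$, the two-variable fragment of first-order logic with the
  quantifiers $\exists^{\ge k}$~\cite{GOR97,PH05}.
\end{itemize}

\section{From \ATLsc{} to MSO}\label{sec-mso}

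\subsection{Complete contexts}

It is convenient to work with complete contexts only. Let \LL{} be the
logic
\[
\varphi::=p\mid\neg\varphi\mid\varphi\vee\varphi\mid\X\varphi\mid
\varphi\Until\varphi\mid\exists_a\varphi\qquad(a\in\Agt),
\]
interpreted at a history under a complete context. Temporal operators
follow the unique outcome. The formula $\exists_a\varphi$ says that
$\varphi$ holds after some replacement of the strategy of~$a$. We write
$\forall_a$ for $\neg\exists_a\neg$, and $\exists_A$, $\forall_A$ for a
sequence of quantifiers over the agents of $A$. Quantifiers bind as
tightly as negation. A formula of \LL{} is satisfiable if it holds at some
state under some complete context.

\begin{lemma}\label{lem-L}
On any class of games, the satisfiability problems for \ATLsc, \ATLscs{}
and \LL{} reduce to one another.
\end{lemma}

\begin{proof}
For $C\subseteq\Agt$, define a translation $\psi\mapsto\psi^C$ from
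\ATLscs{} to \LL. It fixes propositions, commutes with Boolean and
temporal operators, and satisfies
\[
(\rel A\varphi)^C=\varphi^{C\setminus A},\qquad
(\dia A\psi)^C=\exists_A\forall_{\Agt\setminus(A\cup C)}\,\psi^{A\cup C}.
\]
Let $F$ be complete, and let $\pi$ be its outcome after $\pi_{\le i}$. By
induction on $\psi$, the formula $\psi^C$ holds at $\pi_{\le i}$ under $F$
exactly when $\psi$ holds at position $i$ of $\pi$ under the restriction
of $F$ to $C$. The quantifier case uses the fact that the outcomes of a
context are the outcomes of its completions. Taking $C=\emptyset$ reduces
\ATLscs{} to \LL.

To go from \LL{} to \ATLsc, put $\dia\emptyset$ before each temporal
operator, replace $\exists_a\varphi$ by $\dia{\{a\}}(\bot\Until\varphi)$,
and place the result inside $\dia\Agt(\bot\Until\cdot)$.
\end{proof}

From now on all formulas are in \LL, and we ignore the propositions that
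do not occur in the formula at hand. Unfolding a game from a state
preserves formats and truth. We call the result a \emph{tree game}, its
states \emph{nodes}, and its root~$\varepsilon$. In a tree game a strategy
is a function on nodes, and truth at $v$ depends only on the values of
the strategies at $v$ and its descendants.

\subsection{One unbounded agent per state}

The following encoding combines the two encodings of~\cite{LM13}, with
one extra level of vertices for the blocks.

\begin{proposition}\label{prop-A}
Under condition (A), satisfiability in $\FF$-games is decidable, and a
formula that is satisfiable in an $\FF$-game is satisfiable in a finite
one.
\end{proposition}

\begin{proof}
Choose an \emph{owner} $o$ for each format, such that $n_a<\infty$ for all
$a\neq o$. If $h_o=\infty$, the other agents have a single move. Keeping
one move of $o$ for each successor then changes the truth of no formula,
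so we may replace $h_o$ by $1$. Hence we assume that every $h_o$ is
finite.

We encode a tree game by a tree whose levels alternate between nodes and
blocks. A node is labelled with its propositions, a format that it fits,
and the number $k_a\le n_a$ of moves of each agent $a\ne o$. It has one
child for each block of $o$. A block of size $k\le h_o$ is labelled with
the corresponding part of the table, written as a surjection
\[
\{1,\dots,k\}\times\prod_{a\ne o}\{1,\dots,k_a\}\longrightarrow\{1,\dots,k'\}.
\]
Its children are the $k'$ successors concerned, each also labelled with
its number. This is a tree because distinct blocks have no common
successor, and its alphabet is finite.

Conversely, every tree of this shape defines a tree game in which the
blocks of the owner have size at most $h_o$. The other requirements of the
format are MSO-definable. Indeed, a finite bound $n_o$ is a counting
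constraint on the children of the node, and the blocks of an agent
$a\ne o$ depend only on the set of tables that label these children.

A strategy of $a$ is coded by finitely many sets of vertices. At a node
that $a$ does not own, it writes the number of a move. At a node that $a$
owns, it writes the number of a move on exactly one block. Valid codes are
MSO-definable, and so is the next node under given codes for all agents.
Thus $\X$, $\Until$ and $\exists_a$ translate into MSO, and (F1) gives
decidability.

If the resulting sentence is satisfiable, it holds in the unfolding of a
finite graph. Take as states the root of this graph and its edges $(b,v)$
from a block to a node. In state $(b,v)$, use the tables of the children
$b'$ of $v$, letting entry $j$ lead to $(b',v')$, where $v'$ is the child
of $b'$ numbered~$j$. Treat the root in the same way. This finite game
unfolds to the encoded one.
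\end{proof}

\section{Two-agent case}\label{sec-two}

We now assume condition (B). An inactive agent has a single strategy, so
it can be deleted together with its quantifiers. If fewer than two agents
are active, (A) holds. We may therefore assume that $\Agt=\{1,2\}$ and
that each format has $h_1<\infty$ or $h_2<\infty$. We write $\bar a$ for
the agent other than~$a$, and we fix a formula $\varphi$.

\subsection{Separating the agents}

In a tree game, an \emph{$a$-slot} is a triple $(u,m,w)$ with
$m\in\Mov(u,a)$ and $w\in\Next(u,a,m)$. A $1$-slot $(u,m_1,w)$ and a
$2$-slot $(u,m_2,w)$ \emph{meet} if $\delta_u(m_1,m_2)=w$. Let $T_a(v)$ be
the unfolding from $v$ of the graph with edges
\[
u\longrightarrow(u,m)\longrightarrow(u,m,w)\longrightarrow w
\qquad\text{for all $a$-slots }(u,m,w).
\]
A node or a slot may have many copies in $T_a(v)$. Every vertex is labelled
with its kind: node, move or slot. Copies of a node carry its
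propositions, and copies of a slot carry its \emph{marks}, defined below.
We identify a branch of $T_a(v)$ with its sequence of slots
$(v_i,m_i,v_{i+1})_{i\ge0}$, where $v_0=v$.

A strategy $f$ of $a$ defines a subtree $Z(v,f)$ of $T_a(v)$, obtained by
keeping only the child $(u,f(u))$ below each copy of a node $u$. Consider
conversely any subtree that contains the root, keeps exactly one child of
each of its node vertices, and keeps all children of its other vertices.
Since the game is a tree, such a subtree contains at most one copy of each
node, so it has the form $Z(v,f)$. These \emph{strategy subtrees} are
therefore MSO-definable.

\begin{definition}
A \emph{scheme} is a finite list of marks. Each mark $P$ belongs to an
agent $a$ and comes with a rule of one of two kinds.
\begin{itemize}
\item A \emph{test} is an MSO formula $\theta(x)$ that uses only earlier
  marks of $a$. An $a$-slot $(u,m,w)$ must carry $P$ exactly when its copy
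  at depth $2$ in $T_a(u)$ satisfies $\theta$ in that tree.
\item An \emph{import} names an earlier mark $P'$ of $\bar a$. An $a$-slot
  must carry $P$ exactly when it meets a slot that carries $P'$.
\end{itemize}
\end{definition}

By induction along the list, each tree game has exactly one marking that
obeys all the rules. The next lemma is the main step of the proof. Its use
of summaries along a branch follows the composition method~\cite{She75}.

\begin{lemma}\label{lem-sep}
Given a formula, one can compute a scheme and, for each subformula
$\chi=\exists_{\bar a}\psi$, an MSO formula $\theta_\chi(Z)$ with the
following property. In every tree game marked according to the scheme,
\[
\chi\text{ holds at $v$ under }(f_1,f_2)
\quad\text{iff}\quad
T_a(v)\models\theta_\chi(Z(v,f_a)).
\]
\end{lemma}

\begin{proof}
We treat the quantified subformulas from the innermost outwards, extending
the scheme at each step. By symmetry, let $\chi=\exists_2\psi$. Then $\psi$
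is an LTL formula whose atoms are propositions, formulas of a set $\Psi_1$
that begin with $\exists_2$, and formulas of a set $\Psi_2$ that begin with
$\exists_1$. The truth of a formula of $\Psi_a$ at a node depends only on
$f_a$. Moreover, at a copy of this node in $Z(v,f_a)$, it is MSO-definable
from $Z(v,f_a)$: relativise the formula given by the induction hypothesis
to the subtree rooted at the copy.

\smallskip\noindent\emph{Summarising agent 2.}
Let $y_0y_1\cdots$ be a branch of $T_2(v)$, with $y_i=(v_i,m_i,v_{i+1})$.
Call a sequence $t_0t_1\cdots$ of subsets of $\Psi_2$ \emph{feasible} along
this branch if agent 2 has a strategy $g$ such that, for all $i$, we have
$g(v_i)=m_i$ and $t_i$ is the set of formulas of $\Psi_2$ true at $v_i$
under $g$. Write $t_i$ on the vertex $y_i$ of the branch, and a blank on all
other vertices. By the previous paragraph, feasibility is an MSO property of
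this annotated tree. Let $\mathcal A$ be an automaton for it.

For all states $s,s'$ of $\mathcal A$, all $t\subseteq\Psi_2$ and all
priorities $c$, we add a mark $P_{s,t,c,s'}$ of agent~2. Given a $2$-slot
$y=(u,m,w)$, annotate $T_2(u)$ with $t$ on $y$ and blanks elsewhere, and let
$z$ be the child of $y$. The slot gets the mark if states of $\mathcal A$ can
be assigned to all vertices that are not strictly below $z$ in such a way
that:
\begin{itemize}
\item the root has state $s$, and $z$ has state $s'$;
\item the transition constraint holds at each of these vertices except $z$;
\item every branch that avoids $z$ is good;
\item $c$ is the largest priority on the three vertices strictly above $z$.
\end{itemize}
This is a test. A run on the annotated tree $T_2(v)$ can be cut at the node
vertices of the branch $y_0y_1\cdots$, and assignments as above can be glued
there. Every other branch eventually stays in one of the parts. Hence
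$t_0t_1\cdots$ is feasible along $y_0y_1\cdots$ if, and only if,
\begin{itemize}
\item[($*$)] there are states $s_0,s_1,\dots$ with $s_0$ initial, and a good
  sequence $c_0c_1\cdots$, such that each $y_i$ carries
  $P_{s_i,t_i,c_i,s_{i+1}}$.
\end{itemize}

\smallskip\noindent\emph{Passing the summaries to agent 1.}
Add marks $P'_{s,t,c,s'}$ of agent 1 that import the marks $P_{s,t,c,s'}$.
Let $\theta_\chi(Z)$ say that $Z$ has a branch $x_0x_1\cdots$, through nodes
$v_0v_1\cdots$, for which there are $(s_i,t_i,c_i)_{i\ge0}$ such that:
\begin{enumerate}
\item $s_0$ is initial, $c_0c_1\cdots$ is good, and each $x_i$ carries
  $P'_{s_i,t_i,c_i,s_{i+1}}$;
\item the LTL formula $\psi$ holds on the word whose $i$-th letter consists
  of the propositions of $v_i$, the formulas of $\Psi_1$ true at $v_i$
  according to $Z$, and the formulas of $t_i$.
\end{enumerate}
This can be written in MSO.

Suppose that $\psi$ holds at $v$ under $(f_1,g)$, and let $v_0v_1\cdots$ be
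the outcome. The slots $x_i=(v_i,f_1(v_i),v_{i+1})$ and
$y_i=(v_i,g(v_i),v_{i+1})$ meet. The sequence $t_0t_1\cdots$ defined by $g$
is feasible along $y_0y_1\cdots$, so ($*$) gives item~1. Item~2 holds by the
choice of $g$.

Conversely, suppose that items 1 and 2 hold on a branch of $Z(v,f_1)$. For
each $i$, choose a slot $y_i$ that meets $x_i$ and carries
$P_{s_i,t_i,c_i,s_{i+1}}$. Since $y_i$ goes from $v_i$ to $v_{i+1}$, these
slots form a branch of $T_2(v)$. By ($*$), the sequence $t_0t_1\cdots$ is
feasible along it, by means of some strategy~$g$. As $x_i$ meets $y_i$ for
all $i$, the outcome of $(f_1,g)$ from $v$ is $v_0v_1\cdots$. Item~2 now says
that $\psi$ holds at $v$ under $(f_1,g)$.
\end{proof}

Apply the lemma to $\chi=\exists_2\exists_1\varphi$. Let $\Theta_a$ be the MSO
sentence saying that all tests of agent $a$ are obeyed at all slot vertices,
each test being relativised to the subtree rooted at the grandparent of the
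slot. Add to $\Theta_1$ the conjunct ``some strategy subtree satisfies
$\theta_\chi$''. Every $a$-slot has a copy in $T_a(\varepsilon)$, and the
marking that obeys all the rules is unique. We obtain:

\begin{corollary}\label{cor-sep}
The formula $\varphi$ holds at the root of a tree game, under some complete
context, if and only if the slots have a marking that obeys the imports and
for which $T_1(\varepsilon)\models\Theta_1$ and
$T_2(\varepsilon)\models\Theta_2$.
\end{corollary}

\subsection{Reduction to a single round}

Let $\mathcal A_a$ be an automaton for $\Theta_a$, with set of states $S_a$
and initial state $s^0_a$. We take $S_1$ and $S_2$ disjoint. We now build a
model round by round, following the threads of the two automata as in the
decision procedure for the $\mu$-calculus~\cite{SE89}.

A \emph{piece} consists of a set of propositions, a surjective table
$\delta\colon M_1\times M_2\to W$ that fits a format of $\FF$, and a marking of
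its slots that obeys the imports. Here $M_1$ and $M_2$ are non-empty and
countable, and slots are written $(m,w)$. The piece is \emph{finite} if $M_1$
and $M_2$ are. The piece at a node $v$ determines the vertices of $T_a(v)$ down
to depth $3$, and their labels down to depth $2$.

A \emph{local run} from $s\in S_a$ assigns states of $\mathcal A_a$ to these
vertices, with $s$ at the root, so that the transition constraints hold at
depths $0$, $1$ and $2$. For each $a$-slot $(m,w)$, it \emph{sends} to $w$ the
triple $(s,c,s')$, where $s'$ is the state of the child of the slot and $c$ is
the largest priority on the three vertices above that child.

For $U\subseteq S_1\cup S_2$, a \emph{$U$-piece} is a piece with one local run
from each $s\in U$. We write $\Gamma(w)$ for the set of all triples that these
runs send to $w$. For a set $\mathcal G$ of sets of triples, the pair
$(U,\mathcal G)$ is \emph{(finitely) realisable} if some (finite) $U$-piece has
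$\Gamma(w)\in\mathcal G$ for all $w\in W$.

Two players, Builder and Spoiler, play the following game from
$U_0=\{s_1^0,s_2^0\}$. In position $U_i$, Builder chooses $\mathcal G$ such that
$(U_i,\mathcal G)$ is realisable, and she loses if there is none. Spoiler
chooses $\Gamma_i\in\mathcal G$, and $U_{i+1}$ is the set of third components of
$\Gamma_i$. A \emph{thread} of a play is a sequence $(s_i,c_i,s_{i+1})_{i\ge0}$
whose $i$-th triple belongs to $\Gamma_i$. Builder wins an infinite play if
$c_0c_1\cdots$ is good for every thread. The arena is finite. The objective is
$\omega$-regular, since a nondeterministic parity automaton can guess a thread
that is not good.

\begin{lemma}\label{lem-game}
Builder wins if, and only if, $\varphi$ is satisfiable in an $\FF$-game. If she
may only use finitely realisable pairs, she wins if, and only if, $\varphi$ is
satisfiable in a finite $\FF$-game.
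\end{lemma}

\begin{proof}
Unfold a model of $\varphi$ and mark it as in Corollary~\ref{cor-sep}. For each
agent $a$, consider the following parity game. In position $(v,s)$, the first
player chooses a local run from $s$ on the piece at $v$. The second player
chooses an $a$-slot $(m,w)$. If this slot sends $(s,c,s')$, the play moves to
$(w,s')$ with priority $c$. An accepting run on $T_a(\varepsilon)$ is a winning
strategy for the first player from $(\varepsilon,s^0_a)$. By (F2) she has a
positional one, which uses the same local run at all copies of $v$ that are
reached in state~$s$.

Let $U(\varepsilon)=U_0$. Given $U(v)$, the two positional strategies make the
piece at $v$ a $U(v)$-piece. For each child $w$, let $U(w)$ be the set of third
components of $\Gamma(w)$. Builder keeps track of a node $v$, initially
$\varepsilon$, and plays $\{\Gamma(w):w\text{ is a child of }v\}$. She then
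moves to a child $w$ whose set $\Gamma(w)$ is Spoiler's answer. Every thread
comes from a play of one of the two winning strategies, so she wins. If the
model is finite, all the pieces she uses are finite.

Conversely, suppose that Builder wins. By (F2) she wins with finite memory. Call
a position together with a memory state a \emph{configuration}. For each
reachable configuration $\kappa$, fix a piece $D_\kappa$, with its local runs,
that realises her choice. For a successor $w$ of $D_\kappa$, let $\kappa\cdot w$
be the configuration reached when Spoiler answers $\Gamma(w)$. Define a game
whose states are an initial state and the pairs $(\kappa,w)$. The initial state
carries the piece of the initial configuration, and $(\kappa,w)$ carries
$D_{\kappa\cdot w}$. In a state that carries $D_{\kappa'}$, the entry $w'$ of the
table leads to $(\kappa',w')$.

This is an $\FF$-game, and it is finite if the pieces are. Its unfolding inherits
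a marking that obeys the imports. Gluing the local runs gives a run of
$\mathcal A_a$ on $T_a(\varepsilon)$. Each branch of this run yields a thread of
a play won by Builder, so the run is accepting. Corollary~\ref{cor-sep}
concludes the proof.
\end{proof}

\subsection{Solving a single round}

So far we have not used the assumption on $h_1$ and $h_2$. It is needed in the
last step.

\begin{lemma}\label{lem-local}
Realisability and finite realisability of a pair $(U,\mathcal G)$ are decidable.
\end{lemma}

\begin{proof}
We try each set of propositions and each format in turn. The \emph{colour} of a
move lists its agent and its states in the local runs. The \emph{colour} of a slot
lists the colour of its move, its marks, and the states of the slot and of its
child in the local runs. There are finitely many colours. We are looking for a
coloured table that respects $h_1$ and $h_2$ and satisfies computable conditions
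of the following forms.
\begin{itemize}
\item[(C1)] For each agent, a counting constraint on the colours of its moves.
  This expresses the transitions at depth $0$ and $1\le|M_a|\le n_a$.
\item[(C2)] For each move, a counting constraint on the colours of its slots,
  depending on the colour of the move. This expresses the transitions at depth
  $1$, and that the slots list the colour of the move correctly.
\item[(C3)] For each slot, a condition on its colour and on the set of colours of
  the slots it meets. This expresses the transitions at depth $2$ and the imports.
\item[(C4)] For each successor $w$, a condition on the set of colours of the slots
  that end in $w$. This expresses $\Gamma(w)\in\mathcal G$.
\end{itemize}
We write a $C^2$ sentence that has a countable (respectively finite) model exactly
when there is such a table (respectively a finite one). The lemma then follows
from (F3) and the L\"owenheim--Skolem theorem. We number the moves within each
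block.

\smallskip\noindent\emph{Case 1: $h_1$ and $h_2$ are finite.}
The elements of the structure are the blocks of the two agents. The
\emph{description} of a block is the list of colours of its moves. A block $X$ of
agent 1 and a block $Y$ of agent 2 lead to at most $h_1h_2$ successors, and no
other pair of blocks leads to any of them. Number these successors. The
\emph{record} of $(X,Y)$ is the restriction of $\delta$ to $X\times Y$, as a table
of numbers, together with the colours of the slots that occur in it.

There are finitely many descriptions and records. We use a unary predicate for each
description and a binary predicate for each record. The sentence says that every
element has exactly one description, and that every pair $(X,Y)$ as above has
exactly one record, of the right dimensions. Conditions (C3) and (C4) only restrict
the allowed records. The numbers counted in (C1), and in (C2) for a given move of
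$X$, have the forms
\[
\sum_{d}k_d\,|\{X:d(X)\}|\qquad\text{and}\qquad\sum_{r}k_r\,|\{Y:r(X,Y)\}|
\]
with computable coefficients in $\mathbb N$. The same holds for the moves of $Y$.
A lower bound on such a sum is a finite disjunction of conjunctions of lower bounds
on the cardinalities, so it can be written in $C^2$.

Conversely, a model of the sentence defines a coloured table whose successors are
the triples $(X,Y,k)$ such that $k$ occurs in the record of $(X,Y)$. It satisfies
(C1)--(C4). Each of its blocks is contained in one element of the model, so it
respects $h_1$ and $h_2$.

\smallskip\noindent\emph{Case 2: $h_1=\infty$ and $h_2$ is finite}
(the remaining case is symmetric). Each successor $w$ belongs to a unique block
$Y=\{Y_1,Y_2,\dots\}$ of agent 2, but a block may have infinitely many successors.
We first bound their number.

The \emph{type} of $w$ is the set of triples $(j,c_1,c_2)$ such that, for some $m$
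with $\delta(m,Y_j)=w$, the slots $(m,w)$ and $(Y_j,w)$ have colours $c_1$ and
$c_2$. Let $N$ be at least $h_2$ and at least every threshold in (C2). In each block
$Y$, keep $N$ successors of each type, or all of them if there are fewer. For
$m\in M_1$, the set $\delta(m,Y)$ has at most $h_2\le N$ elements. So there is a
type-preserving injection $\iota_{m,Y}$ from this set to the kept successors of $Y$
that fixes the kept elements. Define
\[
\delta'(m,Y_j)=\iota_{m,Y}(\delta(m,Y_j)).
\]
The $1$-slot $(m,\iota_{m,Y}(w))$ takes the colour of $(m,w)$. If
$\delta(m,Y_j)=w$ and $w'=\iota_{m,Y}(w)$, then $(Y_j,w')$ was already a slot, with
the same colour as $(Y_j,w)$, because $w$ and $w'$ have the same type. It keeps this
colour.

A kept successor retains all its old entries, and its new entries only produce
triples that are already in its type. So its type is unchanged, which preserves
(C4), and (C3) for $2$-slots. By injectivity, the old and new slots of $m$ are in a
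colour-preserving bijection, and corresponding slots meet slots of the same colours.
This preserves (C2) and (C3) for agent 1. The number of slots of $Y_j$ with a given
colour is a sum, over certain types, of the number of successors of $Y$ of that
type. Truncating each term at $N$ preserves (C2) for agent 2. Finally, (C1) is
unaffected and no two blocks of agent 2 are merged. We may thus assume that each
block has at most $K$ successors, where $K$ is $N$ times the number of types.

Now take as elements the moves of agent 1 and the blocks of agent 2. The description
of a move is its colour. The description of a block lists the colours of its moves
and the types of its successors, which are numbered. We only allow non-empty types
in which $j$ determines $c_2$. The record of $(m,Y)$ gives, for each $j$, the number
$k$ of the successor $\delta(m,Y_j)$ and the colours $c_1,c_2$ of the two slots
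involved. We only allow records in which $k$ determines $c_1$.

As before, the sentence requires unique descriptions and records of matching
dimensions. It also says that the listed types are correct: $(j,c_1,c_2)$ belongs to
the $k$-th type of $Y$ exactly when, for some $m$, the record of $(m,Y)$ gives
$(k,c_1,c_2)$ at $j$. Then (C4), and (C2) and (C3) for agent 2, only restrict the
descriptions. Condition (C3) for agent 1 only restricts the records. Conditions
(C1), and (C2) for agent 1, are written as in Case~1. Conversely, a model defines a
coloured table with successors $(Y,k)$, which satisfies (C1)--(C4) and
respects~$h_2$.
\end{proof}

By Lemma~\ref{lem-local}, both games of Lemma~\ref{lem-game} can be constructed, and
by (F2) they can be solved. We have proved:

\begin{theorem}\label{thm-B}
Under condition (B), satisfiability in $\FF$-games and satisfiability in finite
$\FF$-games are decidable.
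\end{theorem}

\section{Undecidable cases}\label{sec-undec}

Let $e_1=(1,0)$ and $e_2=(0,1)$. The letter $e$ ranges over these two vectors, and
$e'$ denotes the other one. A \emph{tiling system} consists of a finite set of tiles
and two binary relations $C_{e_1},C_{e_2}$ on it. A \emph{tiling} of $\mathbb N^2$,
or of a torus $G=(\mathbb Z/N\mathbb Z)^2$, is a map $\tau$ to tiles such that
$(\tau(x),\tau(x+e))\in C_e$ for all $x$ and $e$. The systems that tile some torus
and those that do not tile $\mathbb N^2$ are recursively inseparable
\cite{GK72,BGG97}. To prove both satisfiability problems undecidable, it is
therefore enough to compute from a tiling system a formula such that:
\begin{itemize}
\item[(R1)] if the formula holds in any game, then the system tiles $\mathbb N^2$;
\item[(R2)] if the system tiles a torus $G$, then the formula holds in a finite
  $\FF$-game.
\end{itemize}
Agents that do not occur in the formula can be ignored. For (R1), we unfold the model
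and restrict them to the moves prescribed by the context. For (R2), we give them a
single move. We use tiles as propositions, and write $W$ for the set of successors of
the root.

In both reductions, a strategy selects subsets of $W$ through its behaviour after the
first round. Pshenitsyn~\cite{Psh26} uses strategies in this way for Strategy Logic.
The difficulty in \ATLsc{} is that each agent holds only one strategy at a time.

\subsection{Two agents with hidden moves}

We call the moves of agent 1 at the root \emph{rows}, and those of agent 2
\emph{columns}. For $a\in\{1,2\}$, take a fresh proposition $p_a$ and let
\begin{gather*}
\beta_a=\forall_{\bar a}\X p_a,\qquad r_a=\X\beta_a,\qquad
\Free=\forall_1\forall_2\X\bigwedge_{a}(\exists_a\beta_a\wedge\exists_a\neg\beta_a),\\
\One_a(p)=\bigl(\exists_{\bar a}(\X p\wedge r_a)\to\forall_{\bar a}(\X p\to r_a)\bigr).
\end{gather*}
The truth of $\beta_a$ at $w\in W$ depends only on the strategy of $a$ in the subtree
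of $w$. When it is true, we say that the strategy \emph{selects} $w$. If $\Free$ holds
at the root of a tree game, then $a$ can combine any first move with any set of
selected successors. In that case, a move of $a$ reaches at most one successor labelled
$p$ if, and only if, $\One_a(p)$ holds for all strategies of $a$ that start with this
move. This adapts the unique-successor formula used in~\cite{LM13}.

\begin{remark}\label{rem-inf}
Consider the formula
\[
\Free\wedge\forall_1\exists_2\X p\wedge\forall_2\One_2(p)\wedge\exists_2\forall_1\neg\X p
\wedge\forall_2\exists_1\X q\wedge\forall_1\One_1(q).
\]
When both agents have public moves, distinct pairs of moves lead to distinct
successors. The formula then yields a non-surjective injection from rows to columns and
an injection from columns to rows, so both sets are infinite. It has such a model, with
successors $\mathbb N^2$, with $p$ on the pairs $(i,i+1)$ and $q$ on the pairs $(i,i)$.
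Hence the finite-model property of Proposition~\ref{prop-A} can fail under~(B).
\end{remark}

\begin{proposition}\label{prop-U2}
If some format of $\FF$ has $h_1=h_2=\infty$, then both satisfiability problems are
undecidable.
\end{proposition}

\begin{proof}
Successors will stand for points of the grid, and columns for its unit squares. Rows
will certify that squares which share a corner agree on its neighbours. Let $s,u$ range
over $(\mathbb Z/2\mathbb Z)^2$, and take propositions $\sort_s,\type_s,\one_s$. Let
\[
\Type_u=\exists_1\X\type_u,\qquad\Low_{s,e}=\Type_s\vee\Type_{s+e'}.
\]
These are properties of the current column. The intended meaning of $\Type_u$ is that
the lower left corner has parity $u$. That of $\Low_{s,e}$ is that adding $e$ to the
corner of parity $s$ gives another corner. Our formula is the conjunction of $\Free$, of
$\forall_1\forall_2\neg\X(t\wedge t')$ for all distinct tiles $t,t'$, and of the
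following formulas for all $s,u,e$:
\begin{align}
&\forall_2\bigl(\exists_1\X\sort_s\wedge\One_2(\sort_s)\bigr),\label{a1}\\
&\forall_1\bigl(\exists_2\X\one_s\to\One_1(\sort_s)\bigr),\label{a2}\\
&\forall_2\exists_1\bigl(\X\sort_s\wedge\exists_2\X\one_s\wedge
   \exists_2(\X\sort_s\wedge\Type_u)\bigr),\label{a3}\\
&\forall_2\Bigl(\Type_{s+e}\to\exists_1\bigl[\X\sort_s\wedge r_1\wedge\exists_2\X\one_{s+e}
   \notag\\
&\hspace{9em}{}\wedge\forall_2\bigl(\Low_{s,e}\to
   (\X\sort_{s+e}\vee(\X\sort_s\wedge\neg r_1))\bigr)\bigr]\Bigr),\label{a4}\\
&\forall_2\Bigl(\Low_{s,e}\to\bigvee_{(t,t')\in C_e}
   \bigl(\exists_1\X(\sort_s\wedge t)\wedge\exists_1\X(\sort_{s+e}\wedge t')\bigr)\Bigr).
   \label{a5}
\end{align}

\noindent\emph{Proof of (R1).}
By \eqref{a1}, each column $b$ reaches exactly one successor $y_s(b)$ labelled
$\sort_s$. By \eqref{a2}, a row that reaches $\one_s$ reaches at most one successor
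labelled $\sort_s$. So \eqref{a3} gives, for all $b,s,u$, a column $c$ of type $u$ with
$y_s(c)=y_s(b)$.

We claim that if $b$ and $b'$ satisfy $\Low_{s,e}$ and $y_s(b)=y_s(b')=y$, then
$y_{s+e}(b)=y_{s+e}(b')$. Take a column $c$ of type $s+e$ with $y_s(c)=y$. Let $f$ be the
strategy given for $c$ by \eqref{a4}, and let $m$ be its row. Then $\delta(m,c)=y$ and $f$
selects $y$. Against $b$, the disjunct $\X\sort_s\wedge\neg r_1$ would say that $f$ does
not select $y$. So the other disjunct holds, and $\delta(m,b)=y_{s+e}(b)$. In the same way,
$\delta(m,b')=y_{s+e}(b')$. Since $m$ reaches $\one_{s+e}$, these two successors are equal,
which proves the claim.

Let $D$ be the set of all pairs $(s,y_s(b))$. We can now define $g_e\colon D\to D$ by
$g_e(s,y)=(s+e,y_{s+e}(b))$, where $b$ is any column that satisfies $\Low_{s,e}$ and
$y_s(b)=y$. We may choose $b$ of type $s$. It then satisfies $\Low_{s,e}$ and
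$\Low_{s+e,e'}$ for both values of $e$, so that
\[
g_{e_2}g_{e_1}(s,y)=(s+e_1+e_2,\;y_{s+e_1+e_2}(b))=g_{e_1}g_{e_2}(s,y).
\]
For $d=(s,y)\in D$, the successor $y$ carries at most one tile. By \eqref{a5} it carries
one, and the tiles of $d$ and $g_e(d)$ are related by $C_e$. Fixing $d$ and giving $(i,j)$
the tile of $g_{e_1}^ig_{e_2}^j(d)$ yields a tiling of $\mathbb N^2$.

\smallskip\noindent\emph{Proof of (R2).}
Replacing $N$ by a multiple, assume that $N$ is even and at least $4$. The successors of the
root are the points of $G$ and eight further states. A point $y$ is labelled with its tile
and with $\sort_{y\bmod2}$. The eight states are named after their only proposition,
$\type_s$ or $\one_s$.

The columns are the points $b\in G$. Let $y_s(b)$ be the point of parity $s$ among $b$,
$b+e_1$, $b+e_2$, $b+e_1+e_2$. There is a row $*$ with $\delta(*,b)=\type_{b\bmod2}$. For each
$y\in G$, of parity $s$, there are rows $y$, $(y,e_1)$ and $(y,e_2)$, with the following
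entries in column $b$.
\[
\begin{array}{l|cc}
 & y_s(b)=y & y_s(b)\ne y\\\hline
\text{row }y & y & \one_s\\
\text{row }(y,e),\text{ if }b\bmod2\in\{s,s+e'\} & y+e & y_s(b)\\
\text{row }(y,e),\text{ otherwise} & y & \one_{s+e}
\end{array}
\]
In each successor, each agent $a$ chooses a bit, and the game moves to one of four sinks,
where $p_a$ holds exactly when $a$ chose $1$. This is a finite $\FF$-game, and it satisfies
$\Free$.

If $b\bmod 2\in\{s,s+e'\}$, then $y_s(b)+e=y_{s+e}(b)$. So the points reached by a column
are exactly its four corners, which gives \eqref{a1} and \eqref{a5}. The only point of parity
$s$ in row $y$ is $y$, and the only point of parity $s+e$ in row $(y,e)$ is $y+e$. This gives
\eqref{a2}. There are at least four columns of each type, and exactly one of them has $y$ as
a corner. Hence row $y$ reaches $\one_s$, and row $(y,e)$ reaches $\one_{s+e}$. Given a column
$b$, let $y=y_s(b)$. Then row $y$ is a witness for \eqref{a3}. For \eqref{a4}, take the
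strategy that plays row $(y,e)$ and selects only~$y$.
\end{proof}

\subsection{Three active agents}

\begin{proposition}\label{prop-U3}
Let $1,2,3$ be distinct agents, with $3$ active. Suppose that some format of $\FF$ has
\emph{(i)}~$n_1=n_2=\infty$, or \emph{(ii)}~$h_1=\infty$ and $n_2\ge2$. Then both
satisfiability problems are undecidable.
\end{proposition}

\begin{proof}
Agent 3 will hold four subsets of $W$. With a fresh proposition $p$, now let
$\beta_i=\forall_1\forall_2\X^ip$ for $1\le i\le4$, and $\beta_0=\forall_2\forall_3\X^5p$. We
first require
\begin{align}
&\forall_1\forall_2\forall_3\X\bigwedge_{I\subseteq\{1,\dots,4\}}\exists_3
  \Bigl(\bigwedge_{i\in I}\beta_i\wedge\bigwedge_{i\in\{1,\dots,4\}\setminus I}\neg\beta_i\Bigr),
  \label{b1}\\
&\forall_1\forall_2\forall_3\X(\exists_1\beta_0\wedge\exists_1\neg\beta_0)
  \ \wedge\ \forall_1\forall_2(\exists_3\X\beta_0\to\forall_3\X\beta_0).\label{b2}
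\end{align}
In a tree game, a strategy of agent 3 determines four sets
$P_i=\{w\in W:\beta_i\text{ holds at }w\}$. By \eqref{b1}, every quadruple of subsets of $W$
arises in this way. By \eqref{b2}, the move of agent 3 at the root does not affect the successor
(compare~\cite[Lemma~3.7]{Psh26}). Indeed, if changing only this move changed the successor from
$w$ to $w'$, then agent 1 could keep its first move and make $\beta_0$ true at $w$ and false
at~$w'$.

In formulas, we write $P_i$ for $\X\beta_i$. Consider a formula built from placeholders $P,P'$ and
from formulas $\X q$, with $q$ propositional, using Boolean operators, $\exists_1$ and $\exists_2$.
Substitute $P_i,P_j$ for $P,P'$. Its truth at the root is then a function of the first moves of
agents 1 and 2 and of the sets $P_i,P_j$, and this function does not depend on $i,j$.

In each of the cases (i) and (ii), we shall give such formulas $\Name(P)$ and $R_e(P,P')$. The
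first will depend only on $P$ and on the move of agent 1, and we read it as ``this move names
$P$''. The second will depend only on $P$ and $P'$. Let $\Dom(P)=\exists_1\Name(P)$ and
$\Tile_t(P)=\exists_1\exists_2(P\wedge\X t)$. The remaining conjuncts are, for both values of $e$,
\begin{align}
&\exists_3\Dom(P_1),\label{b3}\\
&\forall_1\forall_3\bigl(\Name(P_1)\wedge\Name(P_2)\to
   \forall_1\forall_2(P_1\leftrightarrow P_2)\bigr),\label{b4}\\
&\forall_1\bigl(\exists_3\Name(P_1)\to
   \exists_3(\Name(P_1)\wedge\Dom(P_2)\wedge R_e(P_1,P_2))\bigr),\label{b5}
\end{align}
and $\forall_3(\bigwedge_{i=1}^4\Dom(P_i)\to\xi)$ for each formula $\xi$ among
\begin{align}
&R_{e_1}(P_1,P_2)\wedge R_{e_2}(P_1,P_3)\wedge R_{e_2}(P_2,P_4)\to R_{e_1}(P_3,P_4),\label{b6}\\
&\neg(\Tile_t(P_1)\wedge\Tile_{t'}(P_1))\qquad(t\ne t'),\label{b7}\\
&R_e(P_1,P_2)\to\bigvee_{(t,t')\in C_e}\bigl(\Tile_t(P_1)\wedge\Tile_{t'}(P_2)\bigr).\label{b8}
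\end{align}

\noindent\emph{Proof of (R1).}
Let $D$ be the family of subsets of $W$ that satisfy $\Dom$. It is non-empty by \eqref{b3}. By
\eqref{b4}, a move names at most one set. So by \eqref{b5}, each member of $D$ has an
$R_e$-successor in $D$. Choose an $R_{e_1}$-path $d_{0,0},d_{1,0},\dots$ in $D$, and let
$d_{i,j+1}$ be an $R_{e_2}$-successor of $d_{i,j}$ in $D$. By \eqref{b6} and induction on $j$, we
have $R_{e_1}(d_{i,j},d_{i+1,j})$ for all $i,j$. By \eqref{b7} and \eqref{b8}, each $d_{i,j}$ has a
unique tile, and these tiles form a tiling.

\smallskip\noindent\emph{Proof of (R2).}
Let $K=\{\same,\diff,e_1,e_2\}$. We view each $\kappa\in K$ both as a proposition and as a binary
relation on $G$, namely $x=y$, $x\ne y$, $y=x+e_1$ and $y=x+e_2$ respectively. Agent 3 has a single
move at the root. After the first round there are five turn-based rounds, four for agent 3 and then
one for agent 1. Each is a choice between a state labelled $p$ and a state not labelled $p$, and the
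last two states are sinks. These rounds fit formats of $\FF$, and \eqref{b1} and \eqref{b2} hold.

It remains to define the first round, the formulas $\Name$ and $R_e$, and disjoint non-empty sets
$[x]\subseteq W$ for $x\in G$, such that:
\begin{itemize}
\item each move names at most one set, and the named sets are exactly the sets $[x]$;
\item $R_e([x],[y])$ holds exactly when $y=x+e$.
\end{itemize}
Labelling each state of $[x]$ with the tile of $x$ then makes all the remaining conjuncts true.

\emph{Case (i).} Both agents choose a point of $G$, and $\delta(x,y)=(x,y)$. Their moves are public,
so the root fits the format. The state $(x,y)$ is labelled with each $\kappa$ that contains it. Let
$[x]=\{x\}\times G$ and
\begin{align*}
R_\kappa(P,P')&=\exists_1\exists_2\bigl(\X\kappa\wedge P\wedge\exists_1(\X\same\wedge P')\bigr),\\
\Name(P)&=\forall_1(\exists_2P\to\forall_2P)\wedge\neg R_{\diff}(P,P)\wedge\exists_2P.
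\end{align*}
The first conjunct of $\Name$ says that $P$ is a union of sets $[x]$. For such unions,
$R_\kappa(P,P')$ says that $[x]\subseteq P$ and $[y]\subseteq P'$ for some $(x,y)\in\kappa$. So the
second conjunct says that $P$ contains at most one set $[x]$. Hence the move $x$ names $[x]$ and no
other set, and $R_e$ is as required.

\emph{Case (ii).} Take two more propositions $\mathsf l_0,\mathsf l_1$. Let
$W=G\times(\{\mathsf l_0,\mathsf l_1\}\cup K)$, with each state labelled by its second component, and
let $[x]$ be the set of states with first component $x$. The moves of agent 1 are the pairs of states
\[
\bigl((x,\mathsf l_0),(x,\kappa)\bigr)\quad(x\in G,\ \kappa\in K),\qquad\qquad
\bigl((x,\mathsf l_1),(y,\kappa)\bigr)\quad(\kappa\in K,\ (x,y)\in\kappa).
\]
Agent 2 has two moves, which lead to the first and to the second state of the pair. They are public,
so the root fits the format. Let
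\begin{align*}
R_\kappa(P,P')&=\exists_1\bigl(\exists_2(\X\mathsf l_1\wedge P)\wedge\exists_2(\X\kappa\wedge P')\bigr),\\
\Name(P)&=\forall_1\bigl(\exists_2\X(\mathsf l_0\vee\same)\to(\exists_2P\to\forall_2P)\bigr)
  \wedge\neg R_{\diff}(P,P)\wedge\exists_2(\X\mathsf l_0\wedge P).
\end{align*}
The pairs that contain a state labelled $\mathsf l_0$ or $\same$ form a graph on $W$ whose connected
components are the sets $[x]$. So the first conjunct of $\Name$ again says that $P$ is a union of such
sets, and $R_\kappa$ has the same meaning on unions as in case (i). Hence the move
$((x,\mathsf l_0),(x,\kappa))$ names $[x]$ only, the other moves name nothing, and $R_e$ is as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
By Lemma~\ref{lem-L}, it is enough to consider \LL. The decidable cases are
Proposition~\ref{prop-A} and Theorem~\ref{thm-B}. Suppose that (A) and (B) both fail. If some format
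has two agents with $h_a=\infty$, apply Proposition~\ref{prop-U2}. Otherwise, the failure of (B) gives
at least three active agents. The failure of (A) gives a format and two agents as in (i) or (ii) of
Proposition~\ref{prop-U3}, and any other active agent can serve as agent~3.
\end{proof}

\section{Results for Strategy Logic}\label{sec-sl}

We consider \emph{sorted} Strategy Logic, in which each variable ranges over the strategies of one
given agent, as in~\cite{CHP10}. We do not treat the sharing of a strategy between agents that is
allowed in~\cite{MMPV17}, since agents have different sets of moves here. The syntax is
\[
\varphi::=p\mid\neg\varphi\mid\varphi\vee\varphi\mid\X\varphi\mid\varphi\Until\varphi\mid
\exists x\,\varphi\mid(a,x)\varphi,
\]
where in $(a,x)$ the variable $x$ belongs to $a$. A formula is evaluated at a history, under an
assignment of strategies to all agents and variables. The quantifier $\exists x$ changes the value of
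$x$. The binding $(a,x)$ gives this value to $a$. Temporal operators follow the outcome of the
strategies of the agents. A formula is satisfiable if it holds at some state under some assignment.

\begin{theorem}
For a non-empty finite set $\FF$ of formats, satisfiability of sorted Strategy Logic in $\FF$-games
is decidable if, and only if, condition (A) holds. The same is true for finite $\FF$-games.
\end{theorem}

\begin{proof}
Under (A), the proof of Proposition~\ref{prop-A} applies, with one strategy code for each agent and
each variable. A binding copies a code.

If (A) fails, some format and two agents $1,2$ satisfy (i) or (ii) of Proposition~\ref{prop-U3}. We
use the same reduction, with a variable $z$ of agent 1 in place of agent 3. For $a\in\{1,2\}$, read
$\exists_a$ as $\exists x_a\,(a,x_a)$, where $x_a\neq z$. Read $\exists_3$ as $\exists z$, and let
$\beta_i=(1,z)\forall_2\X^ip$ for $1\le i\le4$. The sets $P_i$ now depend only on $z$, and \eqref{b1}
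again makes all quadruples available. Changing $z$ does not affect the first round, so we drop
\eqref{b2}. In the finite models, agent 1 plays all the turn-based rounds. The rest of the proof is
unchanged.
\end{proof}

\section{Conclusion}

For every class of games given by finitely many formats, we have determined whether satisfiability of
\ATLsc{} is decidable. With three active agents or more, the decidable classes are those to which the
tree encoding of Section~\ref{sec-mso} applies. With two agents, decidability extends to games where
both choose simultaneously among infinitely many moves, as long as one of them has blocks of bounded
size in each state. This extension fails for sorted Strategy Logic. Our procedures are non-elementary,
which is unavoidable already for turn-based games~\cite{LM13}. We have not determined the complexity of
the two-agent problem for a fixed number of nested quantifiers.

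\end{document}
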